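# L₁-convergent posterior approximations in multiresponse nonlinear regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossi and Vila approximated the posterior of a multiresponse nonlinear regression model by a normal density times a Wishart density. Their L₁ convergence theorem concerns fixed numbers $s$ of regression parameters and $d$ of responses. Here both may grow with the sample size $n$, with $d\le\gamma n$ for a fixed $\gamma<1$ and with $s\log n$ small compared with $n$. The model is assumed correctly specified, Gaussian, identifiable and of small curvature, and the prior of the precision matrix is of Wishart type.

We combine a normal density with a conditional Wishart density. Apart from two terms due to the curvature of the model and the slope of the prior, the L₁ error is $O_P(s/n)$ when the normal density has the posterior mean and covariance, and $O_P(s^{3/2}/n)$ for a closed-form version. Both orders are attained for every admissible $d$. When the two extra terms tend to zero, some product approximation converges if and only if $sd=o(n)$. Under a flat precision prior, that of Rossi and Vila then converges if and only if $sd+\|K\|^2=o(n)$, for an explicit matrix $K$ of trace $s$. Their Student predictive approximation converges, on average over the design, throughout the range considered.

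**Keywords:** multiresponse nonlinear regression; Bernstein–von Mises theorem; Wishart distribution; growing dimension; predictive density

## 1. Introduction

Predictive comparison of multiresponse regression models requires the posterior of the regression parameter $\theta\in\mathbb R^s$ and of the $d\times d$ precision matrix $\Lambda$. Rossi and Vila [1] replaced this posterior by a normal density for $\theta$ times a Wishart density for $\Lambda$. Their main result, Theorem 4.5, states that the L₁ error tends to zero when $s$ and $d$ are fixed. It gives no rate and does not say how many responses the approximation can tolerate.

Much is now known about posteriors of growing dimension $D$. Normal approximations are justified in general when $D^2\ll n$ [2, 3], and higher-order non-normal ones nearly up to $D\ll n$ [4]. General results for marginal posteriors also require the full dimension, or an effective dimension, to be small compared with $n$ [5, 6]. In our problem $D=s+d(d+1)/2$, so with diffuse priors these results stop at $d\ll\sqrt n$. Multivariate regressions of slowly growing dimension are treated in [7, 8], and unstructured covariance matrices with $d^5=o(n)$ in [9]. In the linear model with one design common to all responses, the posterior of $\theta$ is a matrix $t$ law, whose normal approximation is studied in [10]. The threshold $pq=o(n)$ for $p\times q$ blocks of random orthogonal matrices [11, 12] is a close relative.

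This paper gives L₁ bounds for linear and nonlinear mean functions with $d$ up to any fixed fraction $\gamma<1$ of $n$, so that $D$ may be of order $n^2$. The number $s$ may go up to order $n/\log n$ when the curvature is small enough. We also determine exactly when the approximation of [1] remains valid, provided the curvature and prior terms are negligible. To our knowledge these results are new even for general linear mean functions. They require a correctly specified Gaussian model, a mean function with a Lipschitz derivative, and a Wishart-type prior for $\Lambda$.

Several ingredients are borrowed. The exact integration over $\Lambda$ is due to Box and Draper [13]. Gauss–Newton approximations of their criterion, and curvature measures, are developed in [14]. The use of a logarithmic Sobolev inequality on a ball follows [2, 3]. Its combination with a Poincaré inequality appears in [15], and iterated Poincaré inequalities are in the spirit of [16]. The new steps are Hilbert–Schmidt bounds for the derivatives of the log-determinant along an arbitrary subspace, and a global lower bound for its increments, both uniform in $d\le\gamma n$.

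Section 2 fixes the framework, and Section 3 contains the main theorem. Section 4 deals with product approximations and Section 5 with predictive densities. Section 6 examines three case studies, one of which gives matching lower bounds. Appendix A contains the remaining proofs.

## 2. Multiresponse modeling framework

The data $Z_n=(x_i,y_i)_{i\le n}$ follow
$$y_i=f(x_i,\theta)+\varepsilon_i,\qquad \varepsilon_i\ \text{independent }\mathcal N_d(0,\Lambda^{-1}),\qquad \theta\in\Theta\subset\mathbb R^s,\tag{1}$$
with true values $(\theta_o,\Lambda_o)$. The design is fixed, or conditioned upon. We use the following notation.

- $Y$ and $F(\theta)$ are the $n\times d$ matrices with rows $y_i'$ and $f(x_i,\theta)'$, and $\dot f_{i,\theta}$ is the $d\times s$ Jacobian of $f(x_i,\cdot)$.
- $|\cdot|$ is the Euclidean norm of a vector, $\|\cdot\|$ the Hilbert–Schmidt norm of an array, $\|\cdot\|_{op}$ the operator norm, and $\|\cdot\|_1$ the L₁ norm.
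- $\mathcal Wi_d(\Lambda|\alpha,\beta)\propto(\det\Lambda)^{\alpha-(d+1)/2}e^{-\operatorname{tr}\beta\Lambda}$ is the Wishart density.
- $St_d(\cdot|\mu,P,\nu)$ is the Student density with centre $\mu$, inverse scale matrix $P$ and $\nu$ degrees of freedom.

The prior is proportional to
$$w(\theta)\,(\det\Lambda)^{(m-n-d-1)/2}\exp(-\tfrac12\operatorname{tr}\Psi\Lambda).$$
For $\Lambda$, this includes proper Wishart priors, the prior of [13] ($m=n$, $\Psi=0$) and the flat prior ($m=n+d+1$, $\Psi=0$). Put $S(\theta)=\Psi+(Y-F(\theta))'(Y-F(\theta))$. The posterior is
$$p(\theta,\Lambda)=\pi(\theta)W_\theta(\Lambda),\qquad \pi(\theta)\propto w(\theta)\det S(\theta)^{-m/2},\qquad W_\theta=\mathcal Wi_d\big(\cdot\,\big|\tfrac m2,\tfrac12S(\theta)\big).\tag{2}$$

Let $\hat\theta$ minimize $\det S(\theta)$, let $\hat S=S(\hat\theta)$, and set $W_\theta=W_{\hat\theta}$ for $\theta\notin\Theta$. With the flat prior, the approximation (10) of [1] is
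$$p^{RV}(\theta,\Lambda)=\mathcal N_s(\theta|\hat\theta,\beta_n^{-1})\,W_{\hat\theta}(\Lambda),\qquad \beta_n=n\sum_i\dot f_{i,\hat\theta}'\hat S^{-1}\dot f_{i,\hat\theta}.\tag{3}$$

We assume that $J=\sum_i\dot f_{i,\theta_o}'\Lambda_o\dot f_{i,\theta_o}$ is nonsingular, and standardize:
$$h=J^{1/2}(\theta-\theta_o),\qquad T=J^{1/2}(\Theta-\theta_o),\qquad G(h)=(F(\theta)-F(\theta_o))\Lambda_o^{1/2}.$$
The derivative $A=DG(0)$ is an isometry from $\mathbb R^s$ into $\mathbb R^{n\times d}$. Thus $Ah=\sum_jh_jA_j$ with orthonormal matrices $A_j$.

## 3. L₁-convergent approximations of the parameter posterior density

### 3.1. Assumptions and approximations

Fix $\gamma<1$ and $a\ge1$. The letters $c,C$ denote positive constants depending only on $\gamma$ and $a$, and $\asymp$ denotes equality up to such factors. We call $\mathcal H$ the following assumptions.

- **H₁.** $d\le\gamma n$, $m$ is an integer in $[n,3n]$, and $0\preceq\Psi\preceq a\Lambda_o^{-1}$.
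- **H₂.** $T$ is a compact subset of $\{|h|\le n^a\}$, and $G$ is $n^a$-Lipschitz on $T$.
- **H₃.** $T$ contains the ball $B=\{|h|\le r\}$. On $B$, $\|DG(h)-DG(h')\|_{op}\le\kappa|h-h'|$. On $T\setminus B$, $\|G(h)\|\ge r/a$.
- **H₄.** $0\le w\le n^{as}w(\theta_o)$, and $\log w$ is a $\lambda$-Lipschitz function of $h$ on $B$, with $\lambda\le1$.
- **H₅.** The number $u\ge s$ satisfies $C_0\sqrt{u\log n}\le r\le c_0\min(\sqrt n,1/\kappa)$.

Here $c_0$ is sufficiently small and $C_0$ sufficiently large, both depending only on $\gamma$ and $a$. In particular, H₅ forces $r$ and $n$ to be large. The number $u$ sets the probability level. The curvature $\kappa$ is zero in linear models.

Both of our approximations retain the conditional Wishart density:
$$\bar p(\theta,\Lambda)=\bar g(\theta)W_\theta(\Lambda),\qquad \hat p(\theta,\Lambda)=\hat g(\theta)W_\theta(\Lambda).\tag{4}$$
The normal density $\bar g$ has the mean and covariance of $\pi$. The density $\hat g=\mathcal N_s(\cdot|\hat\theta,\hat H^{-1})$ is explicit and, like (3), uses only first derivatives of $f$. With $F_j=\partial_jF(\hat\theta)$, $R=Y-F(\hat\theta)$ and $M_j=R'F_j+F_j'R$, we set
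$$\hat H_{jk}=m\operatorname{tr}(\hat S^{-1}F_j'F_k)-\tfrac m2\operatorname{tr}(\hat S^{-1}M_j\hat S^{-1}M_k).\tag{5}$$

### 3.2. Error bounds

All these constructions are equivariant under affine changes of $\theta$ and linear changes of the responses. In the proofs we therefore take $\Lambda_o=I$ and $\theta=h$. Then $E=Y-F(\theta_o)$ has independent standard normal entries. Define
$$\Phi(Z)=\tfrac m2\log\det(\Psi+Z'Z),\qquad V(h)=\Phi(E-G(h)),\qquad V_0(h)=\Phi(E-Ah).$$
Thus $\pi\propto we^{-V}$. A subscript $B$ denotes conditioning on $B$, and $\pi_0$ is the density proportional to $e^{-V_0}$ on $B$.

**Lemma 3.1.** *Under $\mathcal H$ there is an event $\Omega$, of probability at least $1-Ce^{-u}$, on which $S(\theta)$ is nonsingular throughout $\Theta$ and*
$$\pi(T\setminus B)\le e^{-cr^2}\le n^{-2a-4},\qquad \int|h|^4(\pi_B+\pi_0)\le Cu^2,\qquad |\hat h|\le C\sqrt u.$$

The event $\Omega$ is constructed in Appendix A.4. The next three propositions hold on it, under $\mathcal H$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

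**Proposition 3.2.** $\mathrm{KL}(\pi_B|\pi_0)\le C(\kappa u+\lambda)^2$.

**Proposition 3.3.** *There is a normal density $g_0=\mathcal N_s(\cdot|\mu_0,H_0^{-1})$, with $\frac12I\preceq H_0\preceq4I$, such that $\mathrm{KL}(\pi_0|g_0)\le Cu^2/n^2$.*

**Proposition 3.4.** $\hat H\succeq\frac14I$ *and* $\|\pi_0-\hat g\|_1\le C(u^{3/2}/n+\kappa u)$.

**Theorem 3.5.** *Under $\mathcal H$, with probability at least $1-Ce^{-u}$,*
$$\|p-\bar p\|_1\le C\Big(\frac un+\kappa u+\lambda\Big),\qquad \|p-\hat p\|_1\le C\Big(\frac{u^{3/2}}n+\kappa u+\lambda\Big).\tag{6}$$

*Proof.* The conditional densities in (2) and (4) agree, so the two errors equal $\|\pi-\bar g\|_1$ and $\|\pi-\hat g\|_1$. The second bound follows from Lemma 3.1, Propositions 3.2 and 3.4, and Pinsker's inequality.

Let $\epsilon=u/n+\kappa u+\lambda$, which we may assume is at most one. Using Proposition 3.3 in the same way gives
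$$\|\pi-g_0\|_1\le C\epsilon.\tag{7}$$
The quadratic Wasserstein distance from $\pi$ to $\pi_B$ is at most $2n^a\pi(T\setminus B)^{1/2}\le C/n$. By the transport inequality in (T1) of Appendix A.1, the distances from $\pi_B$ to $\pi_0$ and from $\pi_0$ to $g_0$ are at most $C\epsilon$.

Hence the means of $\pi$ and $g_0$ differ by at most $C\epsilon$. Their centred versions can be coupled as $X+\Delta$ and $X$, with $\mathbb E|\Delta|^2\le C\epsilon^2$. The Cauchy–Schwarz inequality, applied row by row, gives
$$\|\mathbb E\Delta X'\|^2\le\|H_0^{-1}\|_{op}\,\mathbb E|\Delta|^2.$$
So the covariance matrices differ by at most $C\epsilon$ in Hilbert–Schmidt norm. By (T2), $\|\bar g-g_0\|_1\le C\epsilon$, and (7) concludes the proof. ∎

For asymptotic statements we consider sequences of models satisfying H₁–H₄, with fixed $\gamma,a$ and
$$s\log n=o(r^2),\qquad r=o\big(\min(\sqrt n,1/\kappa)\big).\tag{8}$$
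Then H₅ eventually holds with $u=ts$ for each fixed $t\ge1$. Writing $\delta=\kappa s+\lambda$, the errors in (6) are
$$O_P(s/n+\delta)\qquad\text{and}\qquad O_P(s^{3/2}/n+\delta).$$
When H₅ permits $u=s+2\log n$, the bounds (6) hold eventually almost surely.

Other priors can be handled by comparison. Multiplying the prior by a factor $b(\theta,\Lambda)\ge0$ moves the posterior by at most $2\int|b-1|\,p$ in L₁, and this quantity can be added to (6).

## 4. Range of validity of product approximations

Define
$$K=\sum_jA_j'A_j=\Lambda_o^{1/2}\Big(\sum_i\dot f_{i,\theta_o}J^{-1}\dot f_{i,\theta_o}'\Big)\Lambda_o^{1/2},\qquad \tau^2=\frac{sd+\|K\|^2}{n}.$$
The matrix $K$ describes how the fitted degrees of freedom are shared among the responses. It is positive semidefinite with trace $s$, so $s^2/d\le\|K\|^2\le s^2$.

Let $e_{RV}=\|p-p^{RV}\|_1$. Let $e_\times$ be the infimum of $\|p-q_1\otimes q_2\|_1$ over all densities $q_1(\theta)$ and $q_2(\Lambda)$, which may depend on the data.

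**Theorem 4.1.** *Assume H₁–H₄ and (8), and let $\delta=\kappa s+\lambda$.*

*(i) If the prior of $\Lambda$ is flat, then*
$$e_{RV}=O_P(\tau+\delta),\qquad \min(1,\tau)=O_P(e_{RV}+\delta).$$

*(ii) For every prior allowed by H₁ and H₄,*
$$e_\times=O_P\big(\sqrt{sd/n}+\delta\big),\qquad \min\big(1,\sqrt{sd/n}\big)=O_P(e_\times+\delta).$$

*Suppose in addition that $\delta\to0$. In case (i), $e_{RV}\to0$ in probability if and only if $sd+\|K\|^2=o(n)$. In case (ii), $e_\times\to0$ in probability if and only if $sd=o(n)$.*

In particular, when $d\asymp n$ and $\delta\to0$, every product approximation fails, even for a single regression parameter.

## 5. Application to the posterior predictive density

Let $\nu=m-d+1$ and
$$\hat p(y|x,Z_n)=St_d\big(y\,\big|f(x,\hat\theta),\nu\hat S^{-1},\nu\big).$$
For the flat prior this is the approximation of Corollary 4.7 in [1]. It converges far beyond the range of Theorem 4.1(i).

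**Corollary 5.1.** *Under $\mathcal H$, on $\Omega$,*
$$\frac1n\sum_i\|p(\cdot|x_i,Z_n)-\hat p(\cdot|x_i,Z_n)\|_1\le C\sqrt{u/n}.$$
*At any point $x$ for which $h\mapsto\Lambda_o^{1/2}f(x,\theta)$ is $\ell_x$-Lipschitz on $B$, the error is at most $C\sqrt u\,(n^{-1/2}+\ell_x)$.*

## 6. Case studies

### 6.1. Regular nonlinear models

Let $w$ be constant. Let $\Theta$ be convex and compact, of diameter at most $n$, and let it contain a ball of fixed radius about $\theta_o$. Suppose that, for some $N\in[n,n^2]$, the map $\theta\mapsto N^{-1/2}F(\theta)\Lambda_o^{1/2}$ is bi-Lipschitz and has a Lipschitz derivative, with constants independent of $n$.

The eigenvalues of $J$ are then of order $N$. So H₂–H₄ hold for $r$ up to a small multiple of $\sqrt n$, with $\kappa=O(N^{-1/2})$ and $\lambda=0$. Under H₁ and $s\log n=o(n)$ we obtain
$$\|p-\bar p\|_1=O_P\big(s/n+s/\sqrt N\big).$$
For fixed $s,d$ and the flat prior, Theorem 4.1 supplies the rate $e_{RV}=O_P(n^{-1/2})$.

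For an example with $N=nd$, let response $k$ of observation $i$ have mean $\varphi(x_{ik}'\theta)$. Assume that $\varphi''$ is bounded, and that $\varphi'$ and the eigenvalues of $\Lambda_o$ lie between positive constants. Let the $x_{ik}$ be independent standard normal vectors, forming the rows of an $nd\times s$ matrix $X$, with $s^2\le nd$.

By Chevet's inequality and Gaussian concentration [17], with probability tending to one, the ℓ₂ and ℓ₄ norms of $Xv$ are of orders $(nd)^{1/2}|v|$ and $(nd)^{1/4}|v|$, uniformly in $v$. The first estimate gives the bi-Lipschitz property. The second, with the Cauchy–Schwarz inequality, gives the Lipschitz derivative. When $d\asymp n$, the error of $\bar p$ in this nonlinear model is therefore $O_P(s/n)$ for all $s=o(n/\log n)$.

### 6.2. A model attaining the rates

Take $F(\theta)=(X\theta,0,\dots,0)$ with $X'X=I_s$. Let $\theta_o=0$, $\Lambda_o=I$, $\Psi=0$, $w=1$ and $\Theta=\{|\theta|\le n\}$. Then H₂–H₄ hold with $\kappa=\lambda=0$ and $r=c_0\sqrt n$.

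**Proposition 6.1.** *In this model, under H₁ and H₅ and on $\Omega$,*
$$\inf_{g\ \mathrm{normal}}\|\pi-g\|_1\ge cs/n,\qquad \|\pi-\hat g\|_1\ge c\min(1,s^{3/2}/n).$$

Marginalization decreases L₁ distances. So, for any admissible $d$, no approximation with a normal $\theta$-marginal can improve on the order $s/n$ in this model.

### 6.3. A misspecified model

The assumptions of [1] allow incorrect models, but its Theorem 4.5 does not hold in that generality. The reason is the familiar one [18]: the posterior covariance is governed by the full Hessian.

Let $x_i=\pm1$ and $f(x,\theta)=(\theta x,0)'$, with $\Theta=[-1,1]$ and flat priors. Suppose that in truth $y_i\sim\mathcal N_2((0,x_i)',I)$. Write $Y_1,Y_2$ for the columns of $Y$, and $\Pi$ for the projection orthogonal to $Y_2$. Then $\pi(\theta)\propto|\Pi(Y_1-\theta x)|^{-m}$. Since $|\Pi x|^2/n\to1/2$ and $|\Pi Y_1|^2/n\to1$, this density is asymptotically normal with variance $2/n$. On the other hand $\beta_n/n\to1$, so $e_{RV}\not\to0$.

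## 7. Conclusion

Under our assumptions, keeping the dependence of the Wishart factor on $\theta$ removes the restriction $sd=o(n)$ that binds every product approximation. The remaining error has leading order $s/n$, uniformly in $d\le\gamma n$, and this order is optimal among approximations with a normal marginal. Reaching it requires the first two posterior moments of $\theta$, whereas the closed form has order $s^{3/2}/n$. We do not claim that the term $\kappa s$ or the logarithm in H₅ is optimal. Non-Gaussian errors and nonidentifiable models are not covered.

## Appendix A: Proofs

### A.1. Standard results used

Write $\sigma(Z)$ for the least singular value of $Z$.

**(T1)** [19] Let $\rho\propto e^{-U}$ on a ball or on $\mathbb R^s$, with $\nabla^2U\succeq\frac12I$. Then
$$\operatorname{Var}_\rho\phi\le2\int|\nabla\phi|^2\rho,\qquad \mathrm{KL}(q|\rho)\le\int|\nabla\log(q/\rho)|^2q.$$
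The squared quadratic Wasserstein distance between $q$ and $\rho$ is at most $4\,\mathrm{KL}(q|\rho)$.

**(T2)** By [20, Theorem 1.1], with absolute constants,
$$\|\mathcal N(0,\Sigma_1)-\mathcal N(0,\Sigma_2)\|_1\asymp\min\big(1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|\big).$$
Shifting the mean of $\mathcal N(0,\Sigma)$ by $\mu$ costs at most $|\Sigma^{-1/2}\mu|$. A $\mathcal Wi_d(m/2,S/2)$ matrix is the sufficient statistic of $m$ independent $\mathcal N_d(0,S^{-1})$ vectors. Hence, if $S(h)$ and $S(h')$ have eigenvalues of order $n$,
$$\|W_h-W_{h'}\|_1\asymp\min\big(1,\|S(h)-S(h')\|/\sqrt n\big).\tag{A1}$$

**(T3)** We have $P\big(\sigma(E)\le t(n-d+1)/(e\sqrt n)\big)\le t^{n-d+1}$ [21, Proposition A.3]. For $d=1$ this is a chi-square bound. Consequently $P(\sigma(E)\le c\sqrt n)\le e^{-cn}$, and $\mathbb E\sigma(E)^{-q}\le(C/\sqrt n)^q$ for $1\le q\le(n-d)/2$. Also $P(\|E\|_{op}>3\sqrt n)\le e^{-n/2}$.

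**(T4)** [22] For $q\ge2$ and $\phi$ in the Gaussian Sobolev space $W^{1,q}$, $\|\phi-\mathbb E\phi\|_{L^q}\le C\sqrt q\,\|\nabla\phi\|_{L^q}$.

**(T5)** Let $\mathsf P$ be an array of polynomials of degree at most two in a Gaussian vector. Hypercontractivity [23] gives $\mathbb E\|\mathsf P\|^4\le C(\mathbb E\|\mathsf P\|^2)^2$. The Paley–Zygmund inequality then gives
$$\mathbb E\min(1,\|\mathsf P\|)\asymp\min\big(1,(\mathbb E\|\mathsf P\|^2)^{1/2}\big).$$
For a nonzero, nonnegative quadratic form $Q$ of a centred Gaussian vector, $P(Q\le t\,\mathbb EQ)\le e\,\mathbb Ee^{-Q/(t\mathbb EQ)}\le C\sqrt t$.

### A.2. Derivatives of the log-determinant

Let $\mathcal T(Z)=(D^3\Phi(Z)[A_j,A_k,A_l])_{jkl}$, and let $(X_\alpha)$ be an orthonormal basis of $\mathbb R^{n\times d}$.

**Lemma A.1.** *If $\sigma=\sigma(Z)>0$, then $\|D^k\Phi(Z)\|_{op}\le Cn\sigma^{-k}$ for $k=2,3,4$. Moreover,*
$$\|D\mathcal T(Z)[X]\|\le Cn\sigma^{-4}\sqrt s\,\|X\|,\qquad \sum_\alpha\|D\mathcal T(Z)[X_\alpha]\|^2\le Cn^2\sigma^{-8}s^2.\tag{A2}$$

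*Proof.* Appending the rows of $\Psi^{1/2}$ to $Z$, and zero rows to the directions, reduces the proof to $\Psi=0$. Put $N=(Z'Z)^{-1}$, $Z^+=NZ'$ and $\Pi=I-ZZ^+$. Then $D\Phi[X]=m\operatorname{tr}(Z^+X)$, and
$$DZ^+[X]=NX'\Pi-Z^+XZ^+,$$
$$DN[X]=-Z^+XN-(Z^+XN)',\qquad D\Pi[X]=-\Pi XZ^+-(\Pi XZ^+)'.$$

By induction, $D^k\Phi/m$ is a signed sum of boundedly many traces. In each trace the $k$ arguments, possibly transposed, alternate with matrices taken from $\Pi,Z^+,(Z^+)',N$. The operator norms of these matrices have product at most $\sigma^{-k}$. This proves the first assertion.

For orthonormal families $(X_i)$ and $(Y_j)$,
$$\sum_{i,j}\operatorname{tr}(PX_iQY_j)^2\le\|P\|^2\|Q\|^2,$$
because equality holds for the full coordinate bases. When $k=4$, the arguments of each trace form two pairs of cyclically opposite arguments. Sum the squared trace over orthonormal families in one such pair. The result is at most $\sigma^{-8}$ times the product of the squared norms of the other two arguments.

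For the first bound in (A2), sum over the pair not containing $X$, and then over the one remaining index. For the second, sum over the pair containing $X_\alpha$, and then over the two remaining indices. ∎

A star denotes an adjoint.

**Lemma A.2.** *With probability at least $1-Ce^{-u}$, the following hold.*

*(a) $\sigma(E)\ge c\sqrt n$ and $\|E\|_{op}\le3\sqrt n$.*

*(b) $\|\nabla^2V_0(0)-\frac mnI\|_{op}\le C\sqrt{u/n}$, $\ \|\mathcal T(E)\|_{op}\le C\sqrt u/n$ and $\ \|\mathcal T(E)\|\le Cu/n$.*

*(c) $|A^*\nabla\Phi(E)|\le C\sqrt u$, and $|(DG(h)-A)^*\nabla\Phi(E)|\le C\kappa(u+|h|^2)$ for all $h\in B$.*

*Proof.* Part (a) is (T3).

For (b) we use (T4) with $q=2u$. The functions involved are locally Lipschitz off the set of rank-deficient matrices. That set has codimension at least two, so almost every coordinate line avoids it. Lemma A.1, (T3) and H₅ give the required integrability, so the functions belong to $W^{1,q}$.

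Suppose first that $\Psi=0$. The bilinear form $\mathbb ED^2\Phi(E)$ is invariant under left and right orthogonal multiplication, so it is scalar. Its trace is $m(n-d-1)\,\mathbb E\operatorname{tr}(E'E)^{-1}=md$. It therefore equals $(m/n)I$.

For unit vectors $v,v'$, the variable $D^2\Phi(E)[Av,Av']$ deviates from its mean by at most $C\sqrt{u/n}$ in $L^q$. Markov's inequality and a net of $e^{Cs}$ pairs give the first bound. For general $\Psi$, write $S=\Psi+Z'Z$ and $M=Z'X+X'Z$. Then
$$D^2\Phi(Z)[X,X]=m\operatorname{tr}(S^{-1}X'X)-\tfrac m2\operatorname{tr}(S^{-1}MS^{-1}M).\tag{A3}$$
Under (a), the presence of $\Psi$ changes $S^{-1}$ by $O(n^{-2})$ and the Hessian by $O(1/n)$, in operator norm. So the first bound persists.

For any $\Psi$, $\mathcal T$ is odd, so $\mathbb E\mathcal T(E)=0$. On a fixed triple of unit vectors its $L^q$ norm is at most $C\sqrt u/n$. A net gives the second bound.

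The second inequality in (A2), with (T4) for $q=2$, gives $\mathbb E\|\mathcal T(E)\|^2\le Cs^2/n^2$. By the first inequality in (A2), $\|\mathcal T(E)\|$ deviates from its mean by at most $C\sqrt{us}/n$ in $L^{2u}$. Markov's inequality gives the third bound.

For (c), write $E=U(E'E)^{1/2}$, where $U$ is uniform among matrices with orthonormal columns and independent of $E'E$. By invariance, $\mathbb E[E|U]=bU$ with $b\ge\mathbb E\sigma(E)\ge c\sqrt n$. Jensen's inequality gives $\mathbb Ee^{\langle U,X\rangle}\le e^{\|X\|^2/(2b^2)}$. Since $\nabla\Phi(E)=mE(\Psi+E'E)^{-1}$, it follows that, under (a),
$$\mathbb E\big[e^{\langle\nabla\Phi(E),X\rangle}\,\big|\,E'E\big]\le e^{C\|X\|^2}.\tag{A4}$$
A net gives the first bound of (c).

The set $\{(DG(h)-A)v:\ h\in B,\ |h|\le\rho,\ |v|\le1\}$ contains zero and has radius at most $\kappa\rho$. Its covering number at scale $t\kappa\rho$ is at most $(C/t)^{2s}$, for $t\le1$. By Dudley's tail inequality [17, Theorem 8.1.6], the supremum of $\langle\nabla\Phi(E),\cdot\rangle$ over this set is at most $C\kappa\rho(\sqrt s+\rho)$, except with conditional probability $2e^{-\rho^2}$. Take a union bound over $\rho=2^k\sqrt u$, $k\ge0$. ∎

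### A.3. A global bound

Let $\Phi^\circ$ denote $\Phi$ with $\Psi=0$, and put $\ell(H)=n\log(1+\|H\|^2/n)$.

**Lemma A.3.** *For each fixed $H\in\mathbb R^{n\times d}$, with probability at least $1-Cne^{-cn}-2e^{-c\ell(H)}$,*
$$\Phi^\circ(E-H)-\Phi^\circ(E)\ge c\,\ell(H)\qquad\text{and}\qquad\sigma(E-H)\ge c.$$

*Proof.* By orthogonal invariance, assume that column $k$ of $H$ is $\eta_k\iota_k$, where $\eta_k\ge0$ and $\iota_k$ is the $k$th coordinate vector. Put $\omega_k=\log(1+\eta_k^2/n)$ and $\omega=\sum_k\omega_k$. Then $n\omega\ge\ell(H)$.

Let $e_k$ be column $k$ of $E$. Let $P_k$ and $Q_k$ be the projections orthogonal to the first $k-1$ columns of $E$ and of $E-H$, respectively. Both are determined by $e_1,\dots,e_{k-1}$, and almost surely have rank $\nu_k=n-k+1\ge(1-\gamma)n$. Gram–Schmidt orthogonalization gives
$$\Phi^\circ(E-H)-\Phi^\circ(E)=\frac m2\sum_k(\alpha_k+\zeta_k),$$
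$$\alpha_k=\log\frac{|Q_k(e_k-\eta_k\iota_k)|^2}{|Q_ke_k|^2},\qquad \zeta_k=\log\frac{|Q_ke_k|^2}{|P_ke_k|^2}.$$

*A good event.* Let $t_k$ be the cosine of the angle between $Q_ke_k$ and $Q_k\iota_k$. Except with probability $Cne^{-cn}$, we have $\sigma(E)\ge c\sqrt n$ and, for all $k$,
$$|P_ke_k|^2,\ |Q_ke_k|^2\in[\nu_k/2,2\nu_k],\qquad |t_k|\le\tfrac14,\qquad |Q_k\iota_k|^2\ge c.\tag{A5}$$
The first two statements are chi-square and spherical tail bounds.

For the last, take $k\ge2$ and consider the first $k-1$ columns of $E-H$. Their $k$th row is a standard normal vector $z'$, independent of the matrix $X$ formed by their other rows. We have
$$|Q_k\iota_k|^{-2}=1+z'(X'X)^{-1}z.$$
Given $z$, the ratio $|z|^2/(z'(X'X)^{-1}z)$ is the squared distance from $Xz/|z|$ to the independent subspace $X(z^\perp)$. It therefore stochastically dominates $\chi^2_{\nu_k}$. Since $P(|z|^2>2n)\le e^{-cn}$, the last statement of (A5) follows.

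*The terms $\alpha_k$.* Put $b_k=\eta_k|Q_k\iota_k|/|Q_ke_k|$ and $z_k=2b_k/(1+b_k^2)$. Then
$$\alpha_k=\log(1+b_k^2)+\log(1-z_kt_k),\qquad z_k^2\le\min\big(1,4\log(1+b_k^2)\big).$$
We have $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$. So, on the good event,
$$\alpha_k\ge\tfrac34\log(1+b_k^2)-z_kt_k\ge c_1\omega_k-z_kt_k$$
for a constant $c_1>0$.

Given the past and $|Q_ke_k|$, the variable $t_k$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{\nu_k}$. Its moment generating function is at most $e^{x^2/(2\nu_k)}$. Also $z_k^2\le C\omega_k$ when $|Q_ke_k|^2\ge\nu_k/2$. Successive conditioning gives
$$\mathbb E\exp\Big(x\sum_kz_kt_k\mathbf 1_{\{|Q_ke_k|^2\ge\nu_k/2\}}\Big)\le e^{Cx^2\omega/n}.$$
This sum therefore exceeds $c_1\omega/3$ with probability at most $e^{-cn\omega}$.

*The terms $\zeta_k$.* Denote the first $k-1$ columns of a matrix by the subscript $<k$. Then $Q_k(I-P_k)=Q_kH_{<k}E_{<k}^+$. The $j$th singular value of this matrix is at most one, and at most the $j$th singular value of $H$ divided by $\sigma(E)$. Hence, on the good event,
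$$\|P_k-Q_k\|^2=2\|Q_k(I-P_k)\|^2\le C\omega.\tag{A6}$$

Let $I_k$ be the indicator that (A6) and the first statement of (A5) hold at index $k$. Two subspaces of equal dimension are exchanged by some orthogonal map. Thus $\zeta_kI_k$ is symmetrically distributed given the past. Moreover,
$$|\zeta_kI_k|\le(2/\nu_k)\,|e_k'(P_k-Q_k)e_k|.$$
The matrix $P_k-Q_k$ has trace zero and operator norm at most one. So, given the past,
$$\mathbb Ee^{t\,e_k'(P_k-Q_k)e_k}\le e^{2t^2\|P_k-Q_k\|^2},\qquad|t|\le1/4.$$

Comparing hyperbolic cosines gives $\mathbb E[e^{x\zeta_kI_k}|\text{past}]\le e^{Cx^2\omega/n^2}$ for $|x|\le cn$. There are $d\le n$ terms. Taking $-x$ to be a small multiple of $n$, we find that $\sum_k\zeta_kI_k<-c_1\omega/3$ with probability at most $e^{-cn\omega}$. This proves the first assertion.

Finally, $\sigma(E-H)^{-2}$ is at most the sum of the inverse squared distances from each column of $E-H$ to the span of the others. Each squared distance stochastically dominates $\chi^2_{n-d+1}$. So, except with probability $ne^{-cn}$, the sum is at most $2d/(n-d+1)\le C$. ∎

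### A.4. Proof of Lemma 3.1

Choose an $n^{-a-2}$-net of $T\setminus B$, contained in that set, with at most $n^{Cs}$ points. Let $\Omega$ be the event that Lemma A.2 holds and that Lemma A.3 holds for $H=G(h)$ at every net point. By H₃, $\ell(G(h))\ge cr^2$ at these points. By H₅, $P(\Omega)\ge1-Ce^{-u}$. We work on $\Omega$.

*Inside $B$.* We have $\|G(h)-Ah\|\le\kappa|h|^2/2$ and $\|DG(h)\|_{op}\le2$. Every $Z$ with $\|Z-E\|\le2r$ has singular values of order $\sqrt n$. For such $Z$, $\|D^k\Phi(Z)\|_{op}\le Cn^{1-k/2}$ when $k=2,3,4$. Lemmas A.1 and A.2 then give, on $B$,
$$\|\nabla^2V_0(h)-\tfrac mnI\|_{op}\le Cr/\sqrt n\le\tfrac12,\tag{A7}$$
$$\|\nabla^3V_0(h)\|_{op}\le C\,\frac{\sqrt u+|h|}n,\qquad \|\nabla^3V_0(h)\|\le C\,\frac{u+\sqrt s\,|h|}n.\tag{A8}$$

Next,
$$\nabla V_0(h)-\nabla V(h)=(DG(h)-A)^*\nabla\Phi(E-G(h))+A^*\big[\nabla\Phi(E-G(h))-\nabla\Phi(E-Ah)\big].$$
Since $\nabla\Phi$ is $C$-Lipschitz on the ball $\|Z-E\|\le2r$, Lemma A.2(c) gives
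$$|\nabla V(h)-\nabla V_0(h)|\le C\kappa(u+|h|^2).\tag{A9}$$

Recall that $|\nabla V_0(0)|\le C\sqrt u$, $\kappa r\le c_0$ and $\lambda\le1$. It follows that each of $U=V_0$, $U=V$ and $U=V-\log w$ satisfies
$$\langle h,\nabla U(h)\rangle\ge|h|^2/5-Cu\quad\text{almost everywhere on }B.\tag{A10}$$
Apply the divergence theorem to $|h|^2he^{-U}$, whose outward flux is nonnegative. Under the density proportional to $e^{-U}$ on $B$, we obtain
$$(s+2)\,\mathbb E|h|^2\ge\tfrac15\mathbb E|h|^4-Cu\,\mathbb E|h|^2.$$
The Cauchy–Schwarz inequality yields $\mathbb E|h|^4\le Cu^2$.

*Outside $B$.* Let $H=G(h)$ with $h\in T\setminus B$. This matrix is within $n^{-2}$ of the image of a net point. Along the segment between the two residual matrices, $\sigma\ge c$, so $\|\nabla\Phi^\circ\|\le Cn^{3/2}$. Hence $S(h)$ is nonsingular and, with a smaller $c$,
$$\Phi^\circ(E-H)-\Phi^\circ(E)\ge c\,\ell(H).$$

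To restore $\Psi$, consider $\psi(Q)=\frac m2[\log\det(Q+\Psi)-\log\det Q]$ on positive definite matrices. It is nonnegative, and it is convex because $(Q+\Psi)^{-1}\preceq Q^{-1}$. At $Q=E'E$ its value is at most $Cn$ and its gradient has operator norm at most $C/n$. The nuclear norm of $(E-H)'(E-H)-E'E$ is at most $6n\|H\|+\|H\|^2$. Therefore
$$\psi(E'E)-\psi\big((E-H)'(E-H)\big)\le C\min(n,\|H\|).$$

For $\|H\|\ge r/a$, the right side is at most $C(1/r+1/\log n)\,\ell(H)$. To see this, split the range of $\|H\|$ at $n^{1/2}$ and $n^{3/4}$. Since $r$ and $n$ are large,
$$V(h)-V(0)\ge cr^2\quad\text{on }T\setminus B.\tag{A11}$$

The volume of $T$ is at most $(2n^a)^s$. The unit ball has volume at least $n^{-s}$, and $V-\log w$ varies by at most $Cu$ on it. With H₄ this gives $\pi(T\setminus B)\le e^{Cu\log n-cr^2}$. The stated tail bound follows from H₅.

By (A11), $\hat h\in B$. Minimality along the segment from $0$ to $\hat h$ gives $\langle\hat h,\nabla V(\hat h)\rangle\le0$. As $\nabla V$ is continuous, (A10) applies and gives $|\hat h|\le C\sqrt u<r$. In particular, $\nabla V(\hat h)=0$. ∎

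### A.5. Proofs of Propositions 3.2, 3.3 and 3.4

*Proposition 3.2.* By (A7), (T1) applies to $\pi_0$. With (A9) and Lemma 3.1,
$$\mathrm{KL}(\pi_B|\pi_0)\le\int\big(C\kappa(u+|h|^2)+\lambda\big)^2\pi_B\le C(\kappa u+\lambda)^2.\qquad∎$$

*Proposition 3.3.* Write $\mathbb E_0$ for integration under $\pi_0$, and set
$$H_0=\mathbb E_0\nabla^2V_0,\qquad \mu_0=\mathbb E_0h-H_0^{-1}\mathbb E_0\nabla V_0.\tag{A12}$$
By (A7) and Lemma 3.1, $\frac12I\preceq H_0\preceq4I$ and $|\mu_0|\le C\sqrt u$. Hence $g_0(B^c)\le e^{-cr^2}\le n^{-2}$.

The field $\nabla V_0(h)-H_0(h-\mu_0)$ and its Jacobian both have mean zero under $\pi_0$. Apply the logarithmic Sobolev inequality for $g_{0,B}$, and then the Poincaré inequality for $\pi_0$ twice:
$$\mathrm{KL}(\pi_0|g_{0,B})\le\mathbb E_0|\nabla V_0-H_0(h-\mu_0)|^2\le2\,\mathbb E_0\|\nabla^2V_0-H_0\|^2\le4\,\mathbb E_0\|\nabla^3V_0\|^2.$$
By (A8) and Lemma 3.1, this is at most $Cu^2/n^2$. Replacing $g_{0,B}$ by $g_0$ adds $-\log g_0(B)\le2n^{-2}$. ∎

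*Proposition 3.4.* By (A3), $\hat H=DG(\hat h)^*D^2\Phi(E-G(\hat h))DG(\hat h)$. Hence
$$\|\hat H-\nabla^2V_0(\hat h)\|_{op}\le C\kappa|\hat h|+C\kappa|\hat h|^2/\sqrt n\le C\kappa\sqrt u\le\tfrac14.$$
Thus $\hat H\succeq\frac14I$ and $\hat g(B^c)\le n^{-2}$.

By (A9), $|\nabla V_0(\hat h)|\le C\kappa u$. For $h=\hat h+v\in B$, Taylor's formula and (A8) give
$$|\nabla V_0(h)-\hat Hv|\le C\kappa(u+\sqrt u\,|v|)+C(\sqrt u+|v|)|v|^2/n.$$
Under $\hat g_B$ we have $\mathbb E|v|^6\le Cs^3$. So (T1) gives $\mathrm{KL}(\hat g_B|\pi_0)\le C(\kappa u+u^{3/2}/n)^2$. Pinsker's inequality concludes the proof. ∎

### A.6. Proof of Theorem 4.1

Let $\rho=\mathcal N_s(\mu,\Gamma)$ be either $\mathcal N_s(\hat h,\beta_n^{-1})$ or $g_0$. In both cases $|\mu|=O_P(\sqrt s)$ and $\rho(B^c)=o_P(1/n)$. The eigenvalues of $\Gamma$ lie in $[c,C]$ with probability tending to one.

*Step 1: the centre.* Put $\xi=(n/m)A^*\nabla\Phi(E)$. By (A7),
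$$|\nabla V_0(h)-\tfrac mn(h-\xi)|\le Cr|h|/\sqrt n\quad\text{on }B.$$
For $\mu=\hat h$, combine this with $|\nabla V_0(\hat h)|=O_P(\kappa s)$ and $\kappa\sqrt s\to0$. For $\mu=\mu_0$, combine it with (A7) and (A12). In both cases,
$$|\mu-\xi|=o_P(\sqrt s).\tag{A13}$$

*Step 2: the variation of $S$.* Define $L_j(X)=X'A_j+A_j'X$ and $L=(L_j)_{j\le s}$. Each entry of $X'A_j$ is the inner product of $A_j$ with a matrix whose only nonzero column is a column of $X$. Bessel's inequality therefore gives
$$\|L(X)\|^2\le4d\|X\|^2,\qquad Q:=\sum_k\|L(A_k)\|^2\le4sd.\tag{A14}$$
Direct calculation gives $\mathbb E\|L(E)\|^2=2s(d+1)$. By Markov's inequality and (T5), both $\|L(E)\|^2/(sd)$ and its inverse are $O_P(1)$.

Let $S_0(h)=\Psi+(E-Ah)'(E-Ah)$. On $B$,
$$\|S(h)-S_0(h)\|\le C\sqrt n\,\kappa|h|^2.\tag{A15}$$
For $v\sim\mathcal N_s(0,\Gamma)$, consider
$$\mathsf P(v)=S_0(\mu+v)-S_0(\mu)=-\sum_jv_jL_j(E-A\mu)+(Av)'(Av).$$
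Its mean is $\sum_{jk}\Gamma_{jk}A_j'A_k$. This lies between $cK$ and $CK$ in the semidefinite order, so its norm is of order $\|K\|$.

The linear and quadratic parts of $\mathsf P$ are uncorrelated. Also $\operatorname{Var}(v'Mv)\asymp\|M\|^2$ for symmetric $M$. So the sum $\mathcal V$ of the variances of the entries of $\mathsf P$ satisfies
$$\mathcal V\asymp\|L(E-A\mu)\|^2+Q.$$
By (A14), $\mathcal V=O_P(sd)$.

Conversely, (A4) gives $\mathbb E[\xi\xi'|E'E]\preceq CI$ on the event of Lemma A.2(a). Hence $\|L(A\xi)\|^2=O_P(Q)$. By (A13) and (A14),
$$\|L(E)\|\le\|L(E-A\mu)\|+\|L(A\xi)\|+2\sqrt d\,|\mu-\xi|=O_P(\sqrt{\mathcal V})+o_P(\sqrt{sd}).$$
Thus $sd=O_P(\mathcal V)$. We have shown that the ratios
$$\frac{\mathcal V}{sd}\quad\text{and}\quad\frac{\mathbb E_v\|\mathsf P(v)\|^2}{n\tau^2},\quad\text{and their inverses, are }O_P(1).\tag{A16}$$

*Step 3: proof of (i).* Suppose two joint densities at L₁ distance $e$ have marginals $\rho_1,\rho_2$ and conditionals $k_1,k_2$. The triangle inequality gives
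$$\Big|e-\int\|k_1-k_2\|_1\,\rho_i\Big|\le\|\rho_1-\rho_2\|_1\le e,\qquad i=1,2.\tag{A17}$$

Take $\rho=\mathcal N_s(\hat h,\beta_n^{-1})$ and $\mathcal I=\int\|W_h-W_{\hat h}\|_1\rho$. Then
$$\mathcal I/2\le e_{RV}\le\mathcal I+\|\pi-\rho\|_1.$$
By (A1) and (A15), $\mathcal I$ is bounded above and below by constant multiples of $\mathbb E_v\min(1,\|\mathsf P(v)\|/\sqrt n)$, up to an additive $O_P(\kappa s+1/n)$. By (T5) and (A16),
$$\mathcal I=O_P(\tau+\delta),\qquad \min(1,\tau)=O_P(\mathcal I+\delta).$$
The term $1/n$ has been absorbed because $\tau\ge n^{-1/2}$. This proves the lower bound.

It remains to bound $\|\pi-\rho\|_1$. By (5), $\hat H-\beta_n=\frac{d+1}n\beta_n-\Delta$, where $\Delta\succeq0$ and $\operatorname{tr}\Delta\le(C/n)\sum_j\|M_j\|^2$. By (A14),
$$\Big(\sum_j\|M_j\|^2\Big)^{1/2}\le\|L(E-G(\hat h))\|+C\sqrt{ns}\,\kappa|\hat h|=O_P\big(\sqrt{sd}+\sqrt n\,\kappa s\big).$$
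Hence $\|\hat H-\beta_n\|=O_P(\tau^2+\delta^2)$. Also $s^{3/2}\le sd+s^2/d\le n\tau^2$. Theorem 3.5 and (T2) give $\|\pi-\rho\|_1=O_P(\tau^2+\delta+\delta^2)$. Since this distance is at most two, it is $O_P(\tau+\delta)$.

*Step 4: proof of (ii).* Put $\mathcal J=\iint\|W_h-W_{h'}\|_1\,\pi(h)\pi(h')\,dh\,dh'$. The product of the two marginals of $p$ has error at most $\mathcal J$. For any product density, the triangle inequality and (A17) give
$$\mathcal J\le2\int\|W_h-q_2\|_1\,\pi\le4\|p-q_1\otimes q_2\|_1.$$
Thus $\mathcal J/4\le e_\times\le\mathcal J$.

By (7), replacing $\pi$ with $\rho=g_0$ changes $\mathcal J$ by $O_P(s/n+\delta)$. Now repeat the estimate of $\mathcal I$ with the polynomial $\mathsf P(v)-\mathsf P(v')$, where $v'$ is an independent copy of $v$. Its mean squared norm is $2\mathcal V$. By (A16), both bounds of (ii) follow with an additional term $s/n$. This term is $o(\min(1,\sqrt{sd/n}))$ and can be absorbed. ∎

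### A.7. Proof of Corollary 5.1

Given $\theta$, integration over $\Lambda$ yields the predictive density $St_d(\cdot|f(x,\theta),\nu S(\theta)^{-1},\nu)$. This is a mixture of the laws $\mathcal N_d(f(x,\theta),S(\theta)/q)$ over $q\sim\chi^2_\nu$.

For $h\in B$, the eigenvalues of $S(h)$ are of order $n$, and $\|S(h)-S(\hat h)\|\le C\sqrt n\,|h-\hat h|$. Apply (T2) conditionally on $q$. The L₁ distance between the Student densities at $h$ and $\hat h$ is then at most
$$C|h-\hat h|/\sqrt n+C\big|\Lambda_o^{1/2}(f(x,\theta)-f(x,\hat\theta))\big|.$$
The second term is at most $C\ell_x|h-\hat h|$. Its average over the design is at most $C\|G(h)-G(\hat h)\|/\sqrt n\le C|h-\hat h|/\sqrt n$. Integrate against $\pi$ and use Lemma 3.1. ∎

### A.8. Proof of Proposition 6.1

Let $\Pi$ be the projection orthogonal to the last $d-1$ columns of $E$. Then $\det S(\theta)\propto|\Pi(e_1-X\theta)|^2$. In the variable $t=(\hat H/m)^{1/2}(\theta-\hat\theta)$, the posterior is therefore a truncation of $q(t)\propto(1+|t|^2)^{-m/2}$.

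The density $q$ is that of $z/\sqrt{\chi^2_k}$, where $k=m-s\asymp n$ and $z$ is an independent standard normal vector. Since $\hat H\succeq\frac14I$, Chebyshev's inequality shows that the truncation removes mass at most $Cs/n^2$. As $n$ is large, it suffices to prove both bounds for $q$.

*Reduction to spherical normal laws.* Suppose that $\epsilon=\|q-\mathcal N(\mu,\Gamma)\|_1$ is small, as otherwise there is nothing to prove. Since $q$ is symmetric, $\mathcal N(\mu,\Gamma)$ is within $2\epsilon$ of $\mathcal N(-\mu,\Gamma)$, and hence of $\mathcal N(0,\Gamma)$. Since $q$ is spherical, $\mathcal N(0,\Gamma)$ is within $6\epsilon$ of each of its orthogonal images.

Choose the image that reverses the ordered eigenvalues $\gamma_1,\dots,\gamma_s$ of $\Gamma$. By (T2),
$$\sum_j(\gamma_j/\gamma_{s+1-j}-1)^2\le C\epsilon^2.$$
A median eigenvalue $\gamma_*$ lies between $\gamma_j$ and $\gamma_{s+1-j}$ for each $j$. So $\sum_j(\gamma_j/\gamma_*-1)^2\le C\epsilon^2$, and $\|q-\mathcal N(0,\gamma_*I)\|_1\le C\epsilon$.

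*The first bound.* Let $\phi_l$ be the characteristic function of $\log\chi^2_l$. The product formula for the gamma function gives
$$|\phi_l(x)|^{-2}=\prod_{j\ge0}\Big(1+\frac{x^2}{(l/2+j)^2}\Big),\qquad \frac2l\le\sum_{j\ge0}\frac1{(l/2+j)^2}=\operatorname{Var}\log\chi^2_l\le\frac6l.$$
Thus $|\phi_s(x)|\ge e^{-3}$ for $x^2\le s$, and $|\phi_k(\sqrt s)|\le1-cs/n$.

The characteristic function of $\log|t|^2$ has modulus $|\phi_s||\phi_k|$ under $q$, and modulus $|\phi_s|$ under any centred spherical normal law. Evaluating at $\sqrt s$ gives $\epsilon\ge cs/n$.

*The second bound.* In the variable $t$, the density $\hat g$ is $\mathcal N(0,I/m)$. Put $\zeta=\log(\chi^2_k/m)$. Jensen's inequality gives $\mathbb E\zeta\le-s/m$. Take $x=\min(\sqrt s,1/|\mathbb E\zeta|)$. Comparing the same characteristic functions at $x$, we obtain
$$\|q-\mathcal N(0,I/m)\|_1\ge e^{-3}\big|\mathbb Ee^{-ix\zeta}-1\big|\ge e^{-3}\Big(\big|e^{-ix\mathbb E\zeta}-1\big|-\frac{3x^2}k\Big)\ge c\min\Big(1,\frac{s^{3/2}}n\Big)-\frac{Cs}n.$$
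By the first bound, $s/n$ is at most a constant times the left side. Moving the last term to the left completes the proof. ∎
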